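# Sample-Then-Optimize Neural Thompson Sampling Needs Cubic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sample-Then-Optimize Batch Neural Thompson Sampling* (STO-BNTS) selects each query by training a freshly initialized *neural network* (NN), with a random function added to it, and maximizing the result. Dai, Shu, Low and Jaillet (2022) bounded its regret at infinite width and left finite width open. We determine the width that it needs, for ReLU networks with one hidden layer. With $T$ queries and width $m\gtrsim\sqrt T$, there is a domain of just two inputs on which training by gradient flow gives regret $\Omega(\min\{Tm^{-1/6},T^{3/4}\})$. Even exact minimization of the loss gives $\Omega(T^{4/5}m^{-1/10})$ up to nearly cubic width. The linearized algorithm has regret $\widetilde O(\sqrt T)$ on the same domains, so training the network can be polynomially worse than linearizing it. Conversely, with the usual perturbation of the targets, width $\widetilde O(T^3)$ recovers the infinite-width guarantee on every finite subset of the sphere under exact minimization. Gradient flow needs at most one more factor of the information gain. With restarts, it also attains the rate $Tm^{-1/6}$ on domains of bounded size.

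## 1 Introduction

Neural bandit algorithms replace the *Gaussian process* (GP) surrogate of Bayesian optimization by an NN and are analyzed through the *neural tangent kernel* (NTK) [11]. Their guarantees require a width that is a large power of the horizon $T$. The regret bounds of Neural UCB [23] and Neural TS [22], for example, contain terms of the form $\mathrm{poly}(T)\,m^{-1/6}$, which come from linearizing a ReLU network. Such upper bounds do not tell us whether the algorithms really pay this price.

Dai et al. [7] proposed two algorithms of this kind. STO-BNTS trains a network for every query, and STO-BNTS-Linear trains a linear model on the network's tangent features. At infinite width they bound the regret of both by $\widetilde O(\sqrt{T\gamma_T})$, up to a factor for batching, where $\gamma_T$ is the maximum information gain. At finite width they cover only the linear variant, with an extra term $T^3m^{-1/8}$ that leads them to take $m=\Omega(T^{24})$. They expect STO-BNTS to be the stronger algorithm in practice and leave its finite-width analysis as future work.

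We carry out this analysis from both sides and find that the critical width is $T^3$. Our contributions are:

- **A lower bound** (Theorem 1). On two nearby inputs, STO-BNTS has polynomially suboptimal regret at every width from order $\sqrt T$ to $T^{3-\epsilon}$. This holds for gradient flow and for global minimizers of the loss.
- **A separation** (Proposition 1). On the same inputs and at the same width, STO-BNTS-Linear has regret $\widetilde O(\sqrt T)$.
- **A matching upper bound** (Theorem 2). Width $\widetilde O(T^3)$ suffices under exact minimization, and $\widetilde O(T^3\gamma_T)$ under gradient flow. We assume nothing about the separation of the inputs or the smallest eigenvalue of the NTK.
- **A tight rate below the threshold** (Corollary 1). For $T^{3/2}\le m\le T^3$, the best worst-case regret of gradient-trained STO-BNTS with restarts on two inputs is $\widetilde\Theta(Tm^{-1/6})$.

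## 2 Background

**Neural Networks and NTK.** We use the architecture of [7] with one hidden layer:
$$F(x;\theta)=\kappa\sum_{j=1}^m a_j(w_j\cdot x)_+,\qquad \kappa=\sqrt{2/m},\qquad \theta_j=(a_j,w_j)\in\mathbb R^{1+d}.$$
Parameters are initialized as independent standard Gaussians. For unit vectors at angle $\psi$, the NTK is
$$\Theta(x,x')=\big(\sin\psi+2(\pi-\psi)\cos\psi\big)/\pi .$$
It is the expectation of the empirical NTK $\widetilde\Theta(x,x')=\langle\nabla F(x;\theta^0),\nabla F(x';\theta^0)\rangle$ over the initialization $\theta^0$.

**Problem Setting.** The domain $\mathcal X$ is a finite subset of the unit sphere in $\mathbb R^d$, $d\ge2$. The objective is $f\sim\mathcal{GP}(0,\Theta)$, with maximizer $x^*$. Query $x_t$ returns $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. The regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$.

With batch size $B$, query $t$ is chosen from the observations of the completed batches. As in [7], $C_B$ is an upper bound on the conditional information about $f$ in $B-1$ pending observations, and $C_B=0$ for $B=1$. We let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $T$ inputs, with repetitions allowed.

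Constants $c,C$ depend only on $\sigma$ and $d$ and may change from line to line. We assume $T\ge C$ throughout. The notation $\widetilde O$ hides powers of $\log(Tm|\mathcal X|)$.

## 3 STO-BNTS at Finite Width

Given a training set $(x_i,y_i)_{i\le n}$ and an output multiplier $\beta=\beta_t\ge1$, STO-BNTS selects a query as follows.

1. Draw independent initializations $\theta^0,\theta'$, and set $p(x)=\kappa\sum_j a_j^0\,\mathbb 1\{w_j^0\cdot x>0\}\,w_j'\cdot x$.
2. Set $z_i=y_i/\beta+\sigma\zeta_i-p(x_i)$, with $\zeta_i$ as described below.
3. Obtain $\hat\theta$ by training on
$$\ell(\theta)=\tfrac12\sum_{i\le n}\big(z_i-F(x_i;\theta)\big)^2+\tfrac12\sigma^2|\theta-\theta^0|^2. \tag{1}$$
4. Query a maximizer of $g_t(x)=\beta\big(F(x;\hat\theta)+p(x)\big)$.

For $\zeta=0$, (1) is the loss printed in [7], divided by $2\beta^2$. Posterior sampling requires fresh *target noise* $\zeta_i\sim\mathcal N(0,1)$, as in [10, 15]. Without it, the infinite-width sample at a single input observed $n$ times has variance of order $n^{-2}$ instead of $n^{-1}$. Our lower bound covers both versions, and our upper bounds use target noise.

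**Training.** The algorithm of [7] runs gradient descent to convergence and identifies the result with $\arg\min\ell$. Because $\ell$ is not convex, we treat both readings.

- **(E) Exact minimization:** $\hat\theta$ is a global minimizer of $\ell$.
- **(G) Gradient flow:** $\hat\theta$ is a limit point of a solution of $\dot\theta\in-\partial\ell(\theta)$, $\theta(0)=\theta^0$.

Call $\theta$ *generic* if $w_j\cdot x\neq0$ for all $j$ and all $x\in\mathcal X$. The Clarke subdifferential $\partial\ell$ is the convex hull of the limits of gradients at generic points. As $\ell$ is locally Lipschitz and semialgebraic, every solution satisfies [8, Lemma 5.2 and Theorem 5.8]
$$\ell(\theta(\tau))+\int_0^\tau|\dot\theta|^2=\ell(\theta^0). \tag{2}$$
Solutions are therefore bounded. By (2), each limit point is also approached along times at which $\dot\theta\to0$. The graph of $\partial\ell$ is closed, so $0\in\partial\ell(\hat\theta)$.

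A *restart* discards all earlier observations.

## 4 Theoretical Results

We first show that STO-BNTS fails below cubic width (Sec. 4.1), and then that it succeeds above it (Sec. 4.2).

### 4.1 Below Cubic Width

**Theorem 1 (Lower bound).** *Let $m\ge C\sqrt T$. For each training rule there is a domain of two points on the unit circle, depending on $m$ and $T$, on which with probability at least $0.9$,*
$$R_T\ge c\min\{Tm^{-1/6},\,T^{3/4}\}\quad\text{under (G)},$$
$$R_T\ge c\,T^{4/5}m^{-1/10}\quad\text{under (E), if } m\le T^3/\log^5T .$$
*This holds for all $\beta_t\ge1$, all batch sizes and all restart schedules, with or without target noise.*

The proof is in Appendix A. On two points $\gamma_T=O(\log T)$, so the infinite-width guarantee for $B=1$ is $\widetilde O(\sqrt T)$. Both lower bounds are polynomially larger when $m\le T^{3-\epsilon}$. The domains are nevertheless easy for the linearized algorithm (proof in Appendix C).

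**Proposition 1 (Separation).** *Let $m\ge C\sqrt T\log^3T$, $B=1$ and $\beta_t=C\sqrt{\log T}$. On the domains of Theorem 1, STO-BNTS-Linear with target noise has $\mathbb E R_T\le C\sqrt T\log^{3/2}T$.*

At $m=T$, for instance, the linear model has regret $\widetilde O(T^{1/2})$. The trained network has regret $\Omega(T^{3/4})$ under (G) and $\Omega(T^{7/10})$ under (E).

### 4.2 Above Cubic Width

**Theorem 2 (Upper bound).** *Let $\mathcal X$ be any finite subset of the unit sphere. Use target noise and $C\sqrt{\log(T|\mathcal X|)}\le\beta_t\le\bar\beta$. There is an absolute constant $k$ such that, if*
$$m\ge CT^3\log^k(m|\mathcal X|)\ \text{ under (E)},\qquad m\ge CT^3(1+\gamma_T)\log^k(m|\mathcal X|)\ \text{ under (G)},$$
*then*
$$\mathbb E R_T\le C\bar\beta\, e^{C_B}\sqrt{T\gamma_T\log(T|\mathcal X|)} .$$

The proof is in Appendix B. For polylogarithmic $\bar\beta$, this is the infinite-width rate of [7, Theorem 1]. By Theorem 1, the exponent $3$ cannot be lowered under either training rule. Narrower networks can be handled by restarting (proof in Appendix C).

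**Corollary 1 (Restarts).** *Let $B=1$. With target noise and suitable $\beta_t$ and restart schedule, (G) attains*
$$\mathbb E R_T=\widetilde O\big(\sqrt{T\gamma_T}+Tm^{-1/6}\gamma_T^{2/3}\big).$$
*Hence, for $T^{3/2}\le m\le T^3$, the worst-case expected regret of (G) over two-point domains, minimized over $\beta_t\ge1$ and restart schedules, is $\widetilde\Theta(Tm^{-1/6})$.*

### 4.3 Discussion

The lower bound comes from a mismatch between the two parts of the surrogate. Take two inputs at distance $r$. The random function $p$ is built from tangent features, which jump, and its values at the two inputs differ by about $\sqrt r$. To learn which input is better, training must cancel this difference with a continuous network.

About $mr$ neurons have their kink between the inputs. Each has a tangent feature with a jump of size $m^{-1/2}$, but can itself contribute only about $rm^{-1/2}$. Their total, $r^2\sqrt m$, is below $\sqrt r$ once $r\ll m^{-1/3}$. The choice of query is then close to a coin flip, and each error costs about $\sqrt r$.

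A global minimizer can fetch more kinks from elsewhere, at a cost in the regularizer that is cubic in their number. Gradient flow does not do so, because all distant active neurons move by a common linear map. This accounts for the two exponents in Theorem 1.

## 5 Related Works

The closest work is [7], whose surrogate is the NTK ensemble of He et al. [10]. We know of no earlier finite-width regret bound for STO-BNTS, and of no earlier regret lower bound that forces a superlinear width on a neural bandit algorithm.

Sufficient widths are known for other algorithms. Xu et al. [21] use width of order $T^3$ for last-layer exploration, and Oh et al. [14] use $T^6$ for dueling bandits. Both assume a positive definite NTK matrix and gradient features that are Lipschitz in the input. Takeno and Iwazaki [18] improve the dependence of GP Thompson sampling on the batch size, a question that we do not address.

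Outside bandits, the $m^{-1/6}$ linearization error comes from counting activation changes [3, 6]. Boix-Adserà and Littwin [5] give tight conditions for linearizing smooth models and leave ReLU networks open. Munteanu et al. [13] prove width lower bounds for tangent features. Williams et al. [20] study the motion of kinks during training, and Petrini et al. [16] show that feature learning can generalize worse than lazy training.

Our upper bounds borrow the saturated-input argument of [2], as used in [7]. They also use the tracking of the distance to a reference point [6, 12], likelihood-ratio martingales [1], and spectral approximation by random features [4]. Proposition 1 is a routine application of these tools.

## 6 Conclusion

STO-BNTS with one hidden layer reaches its infinite-width regret at cubic width. Below that width, training the network can be polynomially worse than linearizing it. These are worst-case statements, and they do not conflict with the experiments in [7].

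We have not treated deeper networks, finite step sizes, or lower bounds for $m\ll\sqrt T$. It remains open whether the factor $\gamma_T$ in the width for (G) can be removed, and whether $T^{4/5}m^{-1/10}$ is the exact rate for (E) below the threshold.

## Appendix A. Proof of Theorem 1

We take $d=2$, since further coordinates of the weights would neither move nor affect the outputs. The domain is $x_\pm=(\sqrt{1-r^2},\pm r)$, and a subscript $\pm$ denotes evaluation at $x_\pm$. We use the following parameters, where $c_1$ is the absolute constant in (5) below.

| | $r$ | $R^2$ | $h$ |
|---|---|---|---|
| (E) | $c_0\,m^{-1/5}T^{-2/5}$ | $C_1(T^3/m)^{1/5}$ | $(R^2/m)^{1/3}$ |
| (G) | $c_0\min\{m^{-1/3},T^{-1/2}\}$ | $C_1\sqrt T$ | $4r+4R/\sqrt{c_1m}$ |

We choose $C_1$ large, then $c_0$ small, and finally the constant in the hypotheses $T\ge C$ and $m\ge C\sqrt T$. These choices make $r$ small and $mr$ large, and they ensure $4r\le h\le\frac12$ and $1\le R\le\sqrt m/8$. In this appendix, constants $c,C$ do not depend on $c_0$ or $C_1$, and $C'$ may depend on $C_1$ only.

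Fix a query whose training set has $n_\pm$ observations at $x_\pm$, and let $n=n_++n_-$. Define $H_\pm(\theta)=(\kappa(w_j\cdot x_\pm)_+)_{j\le m}$. Split the neurons into
$$\mathcal A=\{j:w^0_{j1}>h|\theta^0_j|\},\qquad \mathcal I=\{j:w^0_{j1}<-h|\theta^0_j|\},\qquad \mathcal N=\text{the rest}.$$
We realize the observation noise as two i.i.d. sequences, one per input, each read in order.

**Lemma 1.** *With probability at least $0.95$, we have $|f_+|\le C$ and $c\sqrt r\le|f_+-f_-|\le C\sqrt r$, and any $l$ consecutive terms among the first $T$ of either noise sequence have a sum of absolute value at most $C\sqrt{l\log T}$.*

*Given $f$, the noise and all earlier draws, the draws for one query satisfy the following with probability at least $0.9$:*
$$c\sqrt r\le|p_+-p_-|\le C\sqrt r,\qquad |p_+|\le C,\qquad \Big|\sum_{i:x_i=x_\pm}\zeta_i\Big|\le C\sqrt{n_\pm}; \tag{3}$$
$$|F_+(\theta^0)|\le C,\quad |F_+(\theta^0)-F_-(\theta^0)|\le Cr,\quad \tfrac12\le|H_\pm(\theta^0)|\le2,\quad|\theta^0|^2\le4m; \tag{4}$$
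$$\sum_{j\in\mathcal N}|\theta_j^0|^2\le Cmh,\qquad \Big|\kappa\sum_{j\in\mathcal A}a_j^0w^0_{j2}\Big|\le C,\qquad \sum_{j\in\mathcal A}\theta_j^0\theta_j^{0\top}\succeq c_1mI. \tag{5}$$

*Proof.* The angle $\psi$ between the inputs lies in $[2r,\pi r]$, and $\operatorname{Var}(f_+-f_-)=2\psi/\pi+O(\psi^2)$. The first claim follows from Gaussian estimates and a union bound over blocks.

Let $\chi_{j\pm}=\mathbb 1\{w_j^0\cdot x_\pm>0\}$. Given $\theta^0$, the difference $p_+-p_-$ is centered Gaussian with variance
$$V=\kappa^2\sum_j(a_j^0)^2\,|\chi_{j+}x_+-\chi_{j-}x_-|^2 .$$
Since $\mathbb P(\chi_{j+}\ne\chi_{j-})=\psi/\pi$, we have $\mathbb EV\le Cr$. Also, $V/\kappa^2$ is at least the number of $j$ with $|a_j^0|\ge1$ and $\chi_{j+}\neq\chi_{j-}$. This is a binomial variable with mean at least $cmr$, and $mr$ is large. So $cr\le V\le Cr$ with probability close to one, which gives the first part of (3). The rest of (3) and all of (4) follow from Chebyshev's inequality.

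The direction of $\theta_j^0$ is uniform on the 2-sphere and independent of its length, so the first sum in (5) has mean $3mh$. The second has mean zero and variance at most $2$. For the third, $\mathcal A$ contains every $j$ with $w^0_{j1}>|\theta^0_j|/2$, and the law of large numbers applies to those neurons. ∎

Assume these events from now on. If $n=0$ then $\hat\theta=\theta^0$, and (4) already gives the conclusion of Lemmas 3 and 4, so let $n\geq1$. Let $\bar z_\pm$ be the mean target at $x_\pm$. After subtracting a constant, the loss is
$$\ell(\theta)=\tfrac12\sum_\pm n_\pm(\bar z_\pm-F_\pm(\theta))^2+\tfrac12\sigma^2|\theta-\theta^0|^2 .$$
Put $z_0=f_+/\beta-p_+$. The training set is a block of consecutive observations and $\beta\ge1$, so Lemma 1 gives
$$|z_0|\le C,\qquad\sum_\pm n_\pm(\bar z_\pm-z_0)^2\le C(Tr+\log T). \tag{6}$$

The next lemma bounds how far the network can separate the two inputs.

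**Lemma 2.** *Let $U(\theta)=\mathcal N\cup\{j:|\theta_j-\theta_j^0|\ge h|\theta_j^0|/2\}$. If $|\theta-\theta^0|\le R$, then*
$$|F_+(\theta)-F_-(\theta)|\le Cr\Big(R+\kappa\sum_{j\in U(\theta)}|\theta_j^0|^2\Big).$$

*Proof.* As $h\ge4r$, we have $w_j^0\cdot x_\pm\ge h|\theta_j^0|/2$ on $\mathcal A$ and $w_j^0\cdot x_\pm\le-h|\theta_j^0|/2$ on $\mathcal I$. A neuron in $\mathcal A\setminus U$ is thus active at both inputs, and it contributes $2r\kappa a_jw_{j2}$ to the difference. A neuron in $\mathcal I\setminus U$ contributes nothing. Any neuron contributes at most $r\kappa|\theta_j|^2$ in absolute value. Hence
$$|F_+-F_-|\le2r\Big|\kappa\sum_{\mathcal A}a_jw_{j2}\Big|+2r\kappa\sum_U|\theta_j|^2 .$$
By (4) and (5), the first absolute value is at most $C+\kappa(|\theta^0|R+R^2)\le CR$. Finally, $\sum_U|\theta_j|^2\le2\sum_U|\theta^0_j|^2+2R^2$ and $\kappa R^2\le R$. ∎

**Lemma 3.** *Under (E), $|F_+(\hat\theta)-F_-(\hat\theta)|\le C'\sqrt{c_0r}$.*

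*Proof.* Consider the network obtained from $\theta^0$ by adding a multiple of $H_+(\theta^0)$ to the output weights so that $F_+=z_0$. By (4), it lies within distance $C$ of $\theta^0$. It satisfies $|F_+-F_-|\le Cr$, because $|H_+(\theta^0)-H_-(\theta^0)|\le Cr$. By (6), its loss is at most $C(Tr+\log T)\le C(T^3/m)^{1/5}$. Therefore $|\hat\theta-\theta^0|\le R$ if $C_1$ is large.

The definition of $U$ and (5) now give
$$\sum_{U(\hat\theta)}|\theta_j^0|^2\le Cmh+4R^2/h^2\le Cmh .$$
Also $R\le\sqrt m\,h$. By Lemma 2, the difference is at most $Cr\sqrt m\,h\le C'rT^{1/5}m^{1/10}=C'\sqrt{c_0r}$. ∎

**Lemma 4.** *Under (G), $|F_+(\hat\theta)-F_-(\hat\theta)|\le C'\sqrt{c_0r}$.*

*Proof.* **Step 1: while the flow stays in the ball $|\theta-\theta^0|\le R$, we have $U(\theta)=\mathcal N$.**

Suppose that $U=\mathcal N$ before some time. Until then, the neurons in $\mathcal I$ are inactive and do not move. Those in $\mathcal A$ are active at both inputs and satisfy
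$$\dot\theta_j=\kappa\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix}\theta_j-\sigma^2(\theta_j-\theta_j^0),\qquad v=\sum_\pm n_\pm(\bar z_\pm-F_\pm)x_\pm .$$
The continuous function $v(\tau)$ is common to all these neurons, and the equation is linear in $(\theta_j,\theta_j^0)$. So $\theta_j(\tau)=M(\tau)\theta_j^0$ for a single $3\times3$ matrix $M(\tau)$. By (5),
$$c_1m\|M-I\|^2\le\sum_{\mathcal A}|\theta_j-\theta_j^0|^2\le R^2 .$$
Thus $|\theta_j-\theta_j^0|\le h|\theta_j^0|/4$ on $\mathcal A$. By continuity, no neuron can be the first to join $U$.

Lemma 2 and (5) now show that, while the flow stays in the ball,
$$|F_+-F_-|\le Cr(R+\sqrt m\,h)\le C'r(T^{1/4}+\sqrt m\,r)\le C'\sqrt{c_0r}\le\sqrt r. \tag{7}$$

**Step 2: the flow never leaves the ball.**

By (4) and (6), $\ell(\theta^0)\le C(n+\sqrt T)$. If $n\le\sqrt T$, the claim follows from (2) when $C_1$ is large.

Otherwise, (2) gives $\int_0^\infty|\dot\theta|^2\le Cn$. Let $\tau_0=\sqrt T/n$. By Cauchy–Schwarz, $|\theta-\theta^0|^2\le C\sqrt T$ on $[0,\tau_0]$, so (7) holds there. At some $\tau_1\le\tau_0$ we also have $|\dot\theta|\le CnT^{-1/4}$. The output-layer component of the flow is
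$$\dot a=\sum_\pm n_\pm(\bar z_\pm-F_\pm)H_\pm-\sigma^2(a-a^0).$$
As $n>\sqrt T$, at time $\tau_1$ we obtain
$$\Big|\sum_\pm n_\pm(\bar z_\pm-F_\pm)H_\pm\Big|\le CnT^{-1/4}.$$

Write $\bar z_\pm-F_\pm=e+e_\pm$ with $e=z_0-F_+$. By (6) and (7), $\sum_\pm n_\pm e_\pm^2\le C\sqrt T$. The vectors $H_\pm$ have nonnegative entries and norms in $[\frac14,3]$, so $|n_+H_++n_-H_-|\ge n/8$. It follows that
$$n|e|\le CnT^{-1/4}+C(n\sqrt T)^{1/2},$$
and hence $ne^2\le C\sqrt T$. Therefore $\ell(\theta(\tau_1))\le C\sqrt T$. The loss is nonincreasing, so $|\theta-\theta^0|^2\le C\sqrt T$ at all later times. This constant does not depend on $C_1$, so we may take $C_1$ larger than it.

Thus (7) holds along the whole flow and at its limit points. ∎

To finish, choose $c_0$ so small that the bounds in Lemmas 3 and 4 are below the lower bound on $|p_+-p_-|$ in (3). On the events of Lemma 1, the algorithm then queries the input at which $p$ is larger. The difference $p_+-p_-$ is symmetric and independent of $f$ and the past. So, given the first event of Lemma 1 and the past, each query is suboptimal with probability at least $0.5-0.1$.

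By Azuma's inequality, at least $T/4$ queries are suboptimal with conditional probability at least $0.95$. Each costs at least $c\sqrt r$. Substituting the two values of $r$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of $f$ given the training set of query $t$. We compare $g_t$ with an ideal sample that has exactly the posterior mean and $\beta^2$ times the posterior variance.

### B.1 From Optimism to Regret

**Lemma 5.** *Let $\Lambda\ge\sqrt{\log|\mathcal X|}$. Suppose that for each $t$, outside an event of probability $CT^{-2}$, the following hold conditionally on $f$ and the past:*

1. *with probability at least $1-CT^{-2}$, $|g_t(x)-f(x)|\le\Lambda\sigma_t(x)$ for all $x$;*
2. *with probability at least $1/20$, $g_t(x^*)\ge f(x^*)$.*

*Then $\mathbb ER_T\le C\Lambda e^{C_B}\sqrt{T\gamma_T}$.*

*Proof.* Let $S=\{x:f(x^*)-f(x)\le\Lambda\sigma_t(x)\}$, and let $\bar x$ minimize $\sigma_t$ on $S$. When both events occur, every $x\notin S$ has $g_t(x)<f(x^*)\le g_t(x^*)$, so $x_t\in S$. The conditional mean of $\sigma_t(x_t)$ is therefore at least $\sigma_t(\bar x)/40$. On the first event, $g_t(x_t)\ge g_t(\bar x)$ implies
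$$f(x^*)-f(x_t)\le2\Lambda\sigma_t(\bar x)+\Lambda\sigma_t(x_t).$$
We have $\mathbb E\max_xf(x)^2\le C\log(2|\mathcal X|)$. By Cauchy–Schwarz, the exceptional events add at most $C\sqrt{\log(2|\mathcal X|)}$ to the total expected regret.

Finally, $\sigma_t$ is at most $e^{C_B}$ times the standard deviation given all $t-1$ earlier queries ([9]; [7, Lemma 5]). The latter standard deviations, evaluated at the queries, sum to at most $C\sqrt{T\gamma_T}$ [17, Lemma 5.4]. ∎

### B.2 The Ideal Sample

Fix a query, with training inputs $X=(x_i)_{i\le n}$. Put
$$\lambda=\log(m|\mathcal X|),\qquad\omega=(T^3/m)^{1/4}.$$
In the rest of this appendix, $\lesssim$ and $O(\cdot)$ hide a constant times an absolute power of $\lambda$. The width assumption makes $\omega$ times any such factor as small as we need. "With high probability" means except with probability $(m|\mathcal X|)^{-A}$, for as large a constant $A$ as we need.

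Let $P=F(\cdot\,;\theta^0)+p$. It is a sum of $m$ independent symmetric terms,
$$P(x)=\kappa\sum_ja_j^0\,\mathbb 1\{w^0_j\cdot x>0\}\,(w_j^0+w_j')\cdot x,$$
and its covariance is exactly $\Theta$. With high probability, all $|\theta_j^0|$ and $|\theta_j'|$ are at most $C\sqrt\lambda$. Truncating each term in this way keeps it symmetric and does not increase its variance. By Bernstein's inequality, a fixed combination $Y=\sum_ic_iP(u_i)$ satisfies
$$|Y|\le C\big(\sqrt{s\operatorname{Var}Y}+s\kappa\lambda|c|_1\big) \tag{8}$$
except with probability $2e^{-s}$ or when the truncation is active.

Let $K=\Theta(X,X)$ and $k_x=\Theta(X,x)$, and define
$$\alpha=(K+\sigma^2I)^{-1}\big(y/\beta+\sigma\zeta-P(X)\big),\qquad b_x=(K+\sigma^2I)^{-1}k_x .$$
The ideal sample is
$$g^\circ(x)=\beta\big(P(x)+k_x\cdot\alpha\big)=\mu_t(x)+\beta Z(x),\qquad Z(x)=P(x)-b_x\cdot P(X)+\sigma b_x\cdot\zeta .$$
Given the past, $Z(x)$ is symmetric, and
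$$\operatorname{Var}Z(x)=\operatorname{Var}\big(P(x)-b_x\cdot P(X)\big)+\sigma^2|b_x|^2=\sigma_t(x)^2. \tag{9}$$
Thus $|b_x|\le\sigma_t(x)/\sigma$. The triangle inequality for standard deviations gives $\sqrt2\le\sigma_t(x)+\sqrt2|b_x|_1$. Together these imply
$$1+|b_x|_1\le C\sqrt T\,\sigma_t(x). \tag{10}$$

**Lemma 6.** *Given the past, with probability at least $1-T^{-2}$ we have $|Z(x)|\le C\sqrt{\log(T|\mathcal X|)}\,\sigma_t(x)$ for all $x$. For each $x$, $\mathbb P(Z(x)\ge\sigma_t(x)/2)\ge9/128$.*

*Proof.* The first claim follows from (8)–(10) and a Gaussian tail bound for $b_x\cdot\zeta$. By independence and (10),
$$\mathbb EZ(x)^4\le3\sigma_t(x)^4+C(1+|b_x|_1)^4/m\le4\sigma_t(x)^4 .$$
The Paley–Zygmund inequality and symmetry give the second claim. ∎

### B.3 Concentration

The key object is the partial sum
$$v(w)=\sum_i\alpha_i\,\mathbb 1\{w\cdot x_i>0\}\,x_i .$$
It enjoys square-root cancellation uniformly in $w$, although the inputs are chosen adaptively. Write $G_x=\nabla F(x;\theta^0)$.

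We use the following form of the matrix Bernstein inequality [19]. Suppose independent positive semidefinite $N\times N$ matrices have norm at most $a$, and their sum has a mean of norm at most $1$. Then the sum is within $1/4$ of its mean, except with probability $2Ne^{-c/a}$.

**Lemma 7.** *With high probability, all of the following hold.*

- *(a) $|\theta_j^0|\lesssim1$ for all $j$, and $|\widetilde\Theta-\Theta|\lesssim m^{-1/2}$ on $\mathcal X^2$.*
- *(b) $\#\{j:|w_j^0\cdot x|\le h\}\lesssim mh$ for all $x\in\mathcal X$ and $h\ge1/m$.*
- *(c) $|\alpha|_\infty\lesssim1$ and $\sup_w|v(w)|\lesssim\sqrt T$. Moreover, $|v(w)-v(\tilde w)|\lesssim\sqrt N$ whenever the activation patterns of $w$ and $\tilde w$ differ on at most $N$ training points.*
- *(d) $|\sum_i\alpha_iG_{x_i}|^2\lesssim1+\gamma_T$.*

*Proof.* Parts (a) and (b) follow from Bernstein's inequality and a union bound, using dyadic $h$ in (b).

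For (c), we first bound $c\cdot\alpha$ for a vector $c$ determined by $X$. We have
$$c\cdot\alpha=\frac{c\cdot\xi+c\cdot(f-\mu_t)(X)}{\beta\sigma^2}+c^\top(K+\sigma^2I)^{-1}\big(\sigma\zeta-P(X)\big).$$
Given the data, $(f-\mu_t)(X)$ is centered Gaussian with covariance at most $\sigma^2I$. The last term has variance at most $|c|^2/\sigma^2$, and its coefficient vector has $\ell_1$ norm at most $\sqrt T|c|/\sigma^2$. By (8), everything except the term in $c\cdot\xi$ is $O(|c|)$ with high probability. Taking coordinate vectors for $c$ gives $|\alpha|_\infty\lesssim1$.

Now fix $S\subset\mathcal X$, let $n_S$ count the training points in $S$, and let $c_i$ be a fixed coordinate of $\mathbb 1\{x_i\in S\}x_i$. The sum of $c_i\xi_i$ over the first $l$ visits to $S$ is a martingale with predictable coefficients bounded by $1$. It is therefore sub-Gaussian with parameter $\sigma\sqrt l$. A union bound over $l\le T$ gives $|c\cdot\xi|\lesssim\sqrt{n_S}$. Hence
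$$\Big|\sum_{i:x_i\in S}\alpha_ix_i\Big|\lesssim\sqrt{n_S}.$$
By Sauer's lemma, at most $4(|\mathcal X|+1)^{2d}$ sets $S$ are cut out by two open or closed halfspaces through the origin. A union bound over them proves (c), because $v(w)-v(\tilde w)$ is a difference of two such sums.

For (d), the left side equals $\alpha^\top\widetilde K\alpha$, where $\widetilde K=\widetilde\Theta(X,X)$. After truncation, each neuron contributes a matrix of norm $O(T/m)$ to $\widetilde K$. Conjugating by $(K+I/T)^{-1/2}$ and applying matrix Bernstein gives $\widetilde K\preceq2(K+I/T)$. Since $|\alpha|^2\lesssim T$, it remains to bound $\alpha^\top K\alpha$. With $M=K(K+\sigma^2I)^{-2}$ and $\phi=\sigma\zeta-P(X)$,
$$\alpha^\top K\alpha\le2y^\top My+2\phi^\top M\phi .$$
Apply (8) along the eigenvectors of $K$, whose eigenvalues we call $\nu_i$. This gives
$$\phi^\top M\phi\lesssim\sum_i\frac{\nu_i}{\nu_i+\sigma^2}\le2\gamma_T .$$

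For the other term, consider the likelihood ratio of the data under the prior $\mathcal{GP}(0,2\Theta)$ against the true prior. It has mean one, also for adaptive inputs. Its logarithm is
$$\tfrac12y^\top\big[(K+\sigma^2I)^{-1}-(2K+\sigma^2I)^{-1}\big]y-\tfrac12\log\frac{\det(2K+\sigma^2I)}{\det(K+\sigma^2I)}\ \ge\ \tfrac14y^\top My-\gamma_T .$$
Markov's inequality gives $y^\top My\le4\gamma_T+C\lambda$ with high probability. ∎

### B.4 The Trained Network Is Close to the Ideal Sample

Assume the event of Lemma 7. Define
$$\theta^*=\theta^0+\sum_i\alpha_iG_{x_i},\qquad\delta=\theta-\theta^*,\qquad q_x(\theta)=F(x;\theta)-F(x;\theta^0)-k_x\cdot\alpha ,$$
and let $q=(q_{x_i})_{i\le n}$. Then $g_t(x)-g^\circ(x)=\beta q_x(\hat\theta)$.

Let $\Psi(a,w)=a\sum_i\alpha_i(w\cdot x_i)_+$. At generic points, $\nabla\Psi=(w\cdot v(w),\,a\,v(w))$, and $\theta^*_j=\theta_j^0+\kappa\nabla\Psi(\theta_j^0)$. By Lemma 7, we can choose $u$ with $\sqrt{T/m}\le u\lesssim\sqrt{T/m}$ and $u\le1/8$ such that
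$$\kappa\,(1+|\theta_j^0|)\sup_w|v(w)|\le u/16\quad\text{for all }j. \tag{11}$$
In particular, $|\theta_j^*-\theta_j^0|\le u$.

The residual vector is $z-F(X;\theta)=\sigma^2\alpha-q(\theta)$. Expanding (1) gives
$$\ell(\theta)=\text{const}+\tfrac12|q(\theta)|^2+\sigma^2Q(\theta),\qquad Q(\theta)=\tfrac12|\theta-\theta^0|^2-\kappa\sum_j\Psi(\theta_j). \tag{12}$$
The next lemma shows that $Q$ grows quadratically away from $\theta^*$, on the whole parameter space.

**Lemma 8.** *There is $\varepsilon\lesssim\omega$ such that $\langle\nabla Q(\theta),\delta\rangle\ge\frac34|\delta|^2-\varepsilon|\delta|$ at every generic $\theta$. For every $\theta$,*
$$Q(\theta)-Q(\theta^*)\ge\tfrac38|\delta|^2-\varepsilon|\delta| .$$

*Proof.* We have $\nabla_jQ=\delta_j-\kappa(\nabla\Psi(\theta_j)-\nabla\Psi(\theta_j^0))$, and
$$\kappa|\nabla\Psi(\theta_j)-\nabla\Psi(\theta_j^0)|\le\kappa|\theta_j-\theta_j^0|\,|v(w_j)|+\kappa|\theta_j^0|\,|v(w_j)-v(w_j^0)| .$$
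By (11), the first term on the right is at most $|\delta_j|/8+u^2$. If $|\delta_j|\ge u$, the second is at most $u/8\le|\delta_j|/8$.

If $|\delta_j|<u$, activations can change only at the $N_j$ training points with $|w_j^0\cdot x_i|\le2u$. The second term is then $O(\kappa\sqrt{N_j})$ by Lemma 7(c). In both cases the total is at most $|\delta_j|/4+\varepsilon_j$, where $\varepsilon_j\lesssim u^2+\kappa\sqrt{N_j}$ does not depend on $\theta$.

Lemma 7(b) gives $\sum_jN_j\lesssim Tmu$, so
$$\varepsilon^2:=\sum_j\varepsilon_j^2\lesssim mu^4+Tu\lesssim\omega^2 .$$
This proves the first claim. For generic $\theta$, the segment from $\theta^*$ to $\theta$ has only finitely many nongeneric points. Integrating along it proves the second claim, which extends to all $\theta$ by continuity. ∎

**Lemma 9.** *Let $|\delta|\le\sqrt m$, and put $\eta=Tm^{-1/2}+m^{-1/6}|\delta|^{4/3}$. For all $x\in\mathcal X$,*
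$$q_x(\theta)=\langle G_x,\delta\rangle+O(\eta).$$
*If $\theta$ is generic, then also $q_x(\theta)=\langle\nabla F(x;\theta),\delta\rangle+O(\eta)$.*

*Proof.* Let $(a,w)$ and $(\tilde a,\tilde w)$ be any two of $\theta_j^0,\theta_j^*,\theta_j$. Both lie within $\rho_j=u+|\delta_j|$ of $\theta_j^0$. With $\chi=\mathbb 1\{w\cdot x>0\}$, the remainder of the first-order expansion of one neuron at $(a,w)$ is $\kappa$ times
$$\tilde a\big[(\tilde w\cdot x)_+-\chi\,\tilde w\cdot x\big]+(\tilde a-a)\,\chi\,(\tilde w-w)\cdot x .$$
The bracket is at most $2\rho_j$, and it vanishes unless $|w_j^0\cdot x|\le\rho_j$. The expression is thus bounded in absolute value by
$$6\rho_j^2+2|a_j^0|\,\rho_j\,\mathbb 1\{|w_j^0\cdot x|\le\rho_j\}.$$

Let $h=\max\{u,(|\delta|^2/m)^{1/3}\}\le1$. If $|\delta_j|\le h$, then $\rho_j\le2h$. Otherwise, $\rho_j\le2|\delta_j|^2/h$. By Lemma 7(b), the remainder of the whole network is
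$$O\big(\kappa(mh^2+|\delta|^2/h)\big)=O(\sqrt m\,h^2)=O(\eta).$$

Lemma 7(a,c) gives $\langle G_x,\theta^*-\theta^0\rangle=k_x\cdot\alpha+O(Tm^{-1/2})$. Expanding at $\theta^0$ now proves the first claim. In particular, $q_x(\theta^*)=O(Tm^{-1/2})$. Expanding $F(x;\theta^*)$ at $\theta$ proves the second. ∎

**Lemma 10.** *Under either training rule, $|q(\hat\theta)|+|\hat\theta-\theta^*|\lesssim\omega$.*

*Proof.* Under (E), $\ell(\hat\theta)\le\ell(\theta^*)$. By (12) and Lemma 8, at $\theta=\hat\theta$ we have
$$\tfrac12|q|^2+\sigma^2\big(\tfrac38|\delta|^2-\varepsilon|\delta|\big)\le\tfrac12|q(\theta^*)|^2\lesssim T^3/m=\omega^4 ,$$
which gives the claim.

Under (G), let $D=\max\{1,|\theta^*-\theta^0|\}$. Lemma 7(d) gives $D^2\lesssim1+\gamma_T$. At generic points with $|\delta|<2D$, (12) and Lemmas 8 and 9 yield
$$\langle\nabla\ell,\delta\rangle\ge\tfrac12|q|^2-O(T\eta^2)+\sigma^2\big(\tfrac34|\delta|^2-\varepsilon|\delta|\big).$$
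Here $T\eta^2\lesssim\omega^4+(T^3D^2/m)^{1/3}|\delta|^2$. The width assumption for (G) makes the coefficient of $|\delta|^2$ in this error negligible. Therefore
$$\langle\nabla\ell,\delta\rangle\ge\tfrac12|q|^2+\tfrac12\sigma^2|\delta|^2-O(\omega^2). \tag{13}$$

By continuity and convexity, (13) holds for every Clarke subgradient at every point with $|\delta|<2D$. Along the flow, $|\delta|$ therefore decreases whenever $1\le|\delta|<2D$. It starts at most $D$, so it never exceeds $D$. Applying (13) to $0\in\partial\ell(\hat\theta)$ gives the claim. ∎

**Lemma 11.** *For all $x\in\mathcal X$, $|g_t(x)-g^\circ(x)|\le\beta\sigma_t(x)/4$.*

*Proof.* Write $b=b_x$, and take $\theta=\hat\theta$. Lemma 9, applied at $x$ and at the training inputs, gives
$$q_x=b\cdot q+\Big\langle G_x-\sum_ib_iG_{x_i},\ \delta\Big\rangle+O\big((1+|b|_1)\eta\big).$$
By (9), (10) and Lemma 7(a),
$$\Big|G_x-\sum_ib_iG_{x_i}\Big|^2\le\sigma_t(x)^2+O\big((1+|b|_1)^2m^{-1/2}\big)\lesssim\sigma_t(x)^2 .$$
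We also have $|b|\le\sigma_t(x)/\sigma$, and Lemma 10 gives $\sqrt T\eta\lesssim\omega^2$. Using (10) and Lemma 10 once more, we obtain $|q_x|\lesssim\omega\sigma_t(x)$. The width assumption makes this at most $\sigma_t(x)/4$. ∎

It remains to verify the hypotheses of Lemma 5. The conclusion of Lemma 11 fails with probability at most $T^{-4}$. By Markov's inequality, its conditional failure probability given $f$ and the past is at most $T^{-2}$, outside an event of probability $T^{-2}$. Since the posterior is Gaussian and $\beta\ge C\sqrt{\log(T|\mathcal X|)}$, we also have $|f-\mu_t|\le\beta\sigma_t/4$ on $\mathcal X$, except with probability $T^{-2}$.

The first part of Lemma 6 now gives hypothesis 1 with $\Lambda=C\bar\beta\sqrt{\log(T|\mathcal X|)}$. On the events just described, $Z(x^*)\ge\sigma_t(x^*)/2$ implies
$$g_t(x^*)\ge\mu_t(x^*)+\beta\sigma_t(x^*)/4\ge f(x^*).$$
This has conditional probability at least $9/128-T^{-2}\ge1/20$, which is hypothesis 2. ∎

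## Appendix C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** STO-BNTS-Linear draws fresh tangent features and performs the randomized ridge regression on them. Given the features, $g_t$ is Gaussian with mean $\tilde\mu_t$ and standard deviation $\beta\tilde\sigma_t$, where $\tilde\mu_t,\tilde\sigma_t$ describe the posterior for the kernel $\widetilde\Theta$ [15].

Regard $\Theta$ and $\widetilde\Theta$ as $2\times2$ matrices. The smallest eigenvalue of $\Theta$ is at least $cr$. Truncate each neuron at squared norm $C\log m$. This changes the mean of $\widetilde\Theta$ by at most $m^{-2}$, and each neuron then contributes a matrix of norm at most $C\log(m)/m$. For both values of $r$, the width assumption gives $mr\ge C\log^2m$. By matrix Bernstein, with probability at least $1-T^{-4}$,
$$\tfrac12\Theta\preceq\widetilde\Theta\preceq2\Theta .$$
The posterior variance is the minimum over $b$ of the quadratic form in (9), so $\frac12\sigma_t^2\le\tilde\sigma_t^2\le2\sigma_t^2$.

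Let $\tilde b$ be the regression weights at $x$ for $\widetilde\Theta$. They are constant across the observations at each input, and $|\tilde b|\le\tilde\sigma_t(x)/\sigma$. Let $S_\pm$ be the sum of the noise terms at $x_\pm$. By Cauchy–Schwarz, omitting any term with $n_\pm=0$,
$$|f(x)-\tilde\mu_t(x)|\le\tilde\sigma_t(x)\Big[\big(f^\top\widetilde\Theta^{-1}f\big)^{1/2}+\sigma^{-1}\Big(\sum_\pm S_\pm^2/n_\pm\Big)^{1/2}\Big].$$
We have $f^\top\widetilde\Theta^{-1}f\le2f^\top\Theta^{-1}f$, and $f^\top\Theta^{-1}f$ is $\chi^2$ with two degrees of freedom. With a union bound over $n_\pm$, the bracket is at most $C\sqrt{\log T}\le\beta$, except with probability $T^{-2}$.

Gaussian tail bounds now verify the hypotheses of Lemma 5 with $\Lambda=C\log T$. Since $\gamma_T\le C\log T$, the result follows. ∎

**Proof of Corollary 1.** Take $\beta_t=C\sqrt{\log(T|\mathcal X|)}$ and restart every $T_0$ queries, where
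$$T_0=\min\Big\{T,\ \Big\lfloor\Big(\frac{m}{C(1+\gamma_T)\log^k(m|\mathcal X|)}\Big)^{1/3}\Big\rfloor\Big\}.$$
If $T_0$ is below a constant, the claim follows from the trivial bound $\mathbb ER_T\le CT\sqrt{\log(2|\mathcal X|)}$. Otherwise, each epoch is a fresh run on an objective with law $\mathcal{GP}(0,\Theta)$, and Theorem 2 applies to it. Summing over at most $2T/T_0$ epochs gives $\mathbb ER_T=\widetilde O(T\sqrt{\gamma_T/T_0})$, which is the stated bound.

On two points, $\gamma_T=O(\log T)$. For $T^{3/2}\le m\le T^3$, the upper bound is thus $\widetilde O(Tm^{-1/6})$, and Theorem 1 gives the matching lower bound. ∎
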